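\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}

\title{Sketching Intersection Profiles:\\ Lower Bounds by Counting and by Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of two lower bounds for sketching the \emph{intersection profile} $S\mapsto \Pr_{T\sim D}[T\cap S\neq\varnothing]$ of a distribution $D$ on subsets of $[n]$. (i) Chierichetti, Giacchini, Kumar, Panconesi, Tani and Tomkins used a random packing to show that additive error $0.05$ requires $\Omega(n^2)$ bits. We derive their theorem, with a better constant, from one set identity and the binomial theorem. (ii) Their applications rest on the stronger bound $\Omega(nk\log(n/k)/\epsilon^2)$ for queries of size $k$, which they quote from the literature on itemset frequencies. We prove this bound for $1/\sqrt n\le\epsilon\le 0.05$ by comparing the volume of a parallelepiped with that of an $\ell_1$-ball, without random matrix theory or communication complexity. For polynomially smaller $\epsilon$, the same argument removes an iterated logarithm from a bound of Liberty, Mitzenmacher, Thaler and Ullman.
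\end{abstract}

\section{Introduction}

A sketch is a short bit string from which every query about a large object can be answered approximately. Here the object is a distribution $D$ on subsets of $[n]=\{1,\dots,n\}$, and a query $S\subseteq[n]$ asks for the probability $F_D(S)$ that a sample from $D$ meets $S$. Storing $O(n)$ samples, at a cost of $O(n^2)$ bits, answers all queries within a small constant. \citet[Theorem 5]{cgkptt26} gave an elementary proof that error $0.05$ does require $\Omega(n^2)$ bits. They also showed that this problem governs the cost of sketching vertex neighborhoods, coverage functions and random utility models.

The purpose of this note is to give a simpler proof of their theorem, and to show that the simpler proof extends to the tight dependence on the error and on the query size.

\subsection{A Counting Proof for Intersection Profiles}

The proof of \citet{cgkptt26} attaches a distribution to each binary matrix. It then draws two matrices at random, applies Hoeffding's inequality to each column, multiplies the bounds using independence, takes a union bound over exponentially many pairs, and converts the resulting packing into a sketching bound.

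We keep their instances, viewed as bipartite graphs, and dispense with the packing. For \emph{any} two graphs, querying the closed neighborhood of a vertex in the first graph counts exactly the additional neighbors of that vertex in the second. Hence two graphs with the same sketch differ in few edges, and few graphs can share a sketch. The only estimate needed is the textbook bound on the size of a Hamming ball, which we prove in one line. The argument, given in Section~\ref{sec:simple}, yields about $n^2/16$ bits, compared with about $n^2/123$ from the random packing. The packing theorem \citep[Theorem 6]{cgkptt26} follows as a corollary.

\subsection{The Tight Bound and Applications}

For their applications, \citet{cgkptt26} quote a stronger result that their elementary argument does not reach: queries of size $k$ with error $\epsilon$ require $\Omega(nk\log(n/k)/\epsilon^2)$ bits. In Section~\ref{sec:tight} we prove it by letting the matrix entries range over $[0,1]$ and replacing cardinality with volume. The factor $1/\epsilon^2$ then comes from the determinant of a Hadamard matrix. \citet{cgkptt26} explain that volume in the simplex of all distributions is of no use, since most distributions have nearly the same profile. We instead measure volume in a cube of parameters on which the relevant queries are affine. Section~\ref{sec:apps} records the consequences for the three applications.

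\section{Related Work}

\paragraph{Intersection profiles and itemset frequencies.}
Complementing the samples turns $1-F_D(S)$ into the frequency of the itemset $S$ in a database. In that language, \citet{lmtu16} proved an $\Omega(nk\log(n/k))$ bound for small constant error, using a shattered set and an error-correcting code; see \citet{p14} for constant $k$. Their Theorem 16 uses random matrix theory and gives $\Omega(nk\log(n/k)/\epsilon^2)$ up to an iterated logarithm of $1/\epsilon$. Their footnote 4 notes that for $\epsilon>1/\sqrt n$ this loss can be avoided by using a communication lower bound of \citet{gwwz15}.

Our hard instances come from this line of work. Those of Section~\ref{sec:simple} are the matrices $[M\mid I]$ of \citet{cgkptt26}, and our queries are a minor variant of theirs. In Section~\ref{sec:tight}, the factor $k\log(n/k)$ comes from a product with a shattered set, as in \citet{lmtu16}, who were inspired by \citet{buv14}. Our contribution is the analysis, together with the passage to fractional entries.

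\paragraph{Rigidity and reconstruction.}
\citet{ckst19} prove their lower bound for edge cuts by showing that graphs with a common sketch share many edges and then counting. We follow the same plan. Their rigidity lemma needs hyperplane rounding, whereas for intersection profiles it reduces to an identity. The principle that approximate subset sums determine most of a bit vector goes back to \citet{dn03}, and \citet{dy08} used Hadamard queries for such reconstruction.

\paragraph{Volume arguments.}
Comparing a determinant with the volume of a ball is the idea behind the discrepancy lower bound of \citet{lsv86}. Volume also underlies lower bounds for differential privacy \citep{ht10} and, through the size of a net, for sketching inner products \citep{ak17}. We are not aware of an earlier proof of Theorem~\ref{thm:tight} by this method.

\section{Background: Sketching and Intersection Profiles}

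We use the model and notation of \citet{cgkptt26}.

\begin{definition}[Sketch]
Let $\mathcal F$ be a class of functions $Q\to\mathbb R$. An \emph{$\epsilon$-additive sketch} for $\mathcal F$ of \emph{bit complexity} $\kappa$ consists of maps $\phi:\mathcal F\to\{0,1\}^\kappa$ and $\psi:\{0,1\}^\kappa\times Q\to\mathbb R$ with $|\psi(\phi(f),q)-f(q)|\le\epsilon$ for all $f\in\mathcal F$ and $q\in Q$.
\end{definition}

\begin{definition}[Intersection Profile]
The \emph{intersection profile} of a distribution $D$ on $2^{[n]}$ is $F_D(S)=\Pr_{T\sim D}[T\cap S\ne\varnothing]$, for $S\subseteq[n]$. We write $\mathcal F_n$ for the class of all such profiles, and $\mathcal F_{n,k}$ for the class of their restrictions to sets of size $k$.
\end{definition}

All that we need about sketches is the following consequence of the triangle inequality:
\begin{equation}\label{eq:collision}
\phi(f)=\phi(f')\quad\Longrightarrow\quad \|f-f'\|_\infty\le 2\epsilon .
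\end{equation}

\section{A Counting Lower Bound for Sketching $\mathcal F_n$}\label{sec:simple}

\begin{theorem}\label{thm:main}
Every $0.05$-additive sketch for $\mathcal F_n$ uses at least $\frac14\lfloor n/2\rfloor^2$ bits.
\end{theorem}

Fix disjoint sets $L,R\subseteq[n]$ of size $m=\lfloor n/2\rfloor$, and let $N=m^2$. For a bipartite graph $E\subseteq L\times R$, let $F_E$ be the profile of the following distribution: choose $i\in L$ uniformly, and output $i$ together with its neighbors. The key fact is that close profiles come from close graphs.

\begin{lemma}\label{lem:rigid}
For all $E,E'\subseteq L\times R$, we have $|E\triangle E'|\le 2N\,\|F_E-F_{E'}\|_\infty$.
\end{lemma}

\begin{proof}[Proof that Theorem~\ref{thm:main} follows from Lemma~\ref{lem:rigid}]
By \eqref{eq:collision} and the lemma, two graphs with the same sketch differ in a set $Z$ of at most $N/5$ edges. The number of such sets is at most
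\begin{equation}\label{eq:ball}
\sum_{Z\subseteq L\times R}4^{N/5-|Z|}=\Big(4^{1/5}\cdot\frac54\Big)^N\le\Big(\frac53\Big)^N,
\end{equation}
by the binomial theorem and $4^{1/5}<4/3$. So each sketch serves at most $(5/3)^N$ of the $2^N$ graphs, and $2^\kappa\ge(6/5)^N\ge 2^{N/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $E_j,E'_j\subseteq L$ be the neighborhoods of $j\in R$ in the two graphs, and query $S=E_j\cup\{j\}$. The set generated by $i$ meets $S$ exactly when $i\in E_j$ or $i$ is adjacent to $j$. Therefore
\[
m\big(F_{E'}(S)-F_E(S)\big)=|E_j\cup E'_j|-|E_j|=|E'_j\setminus E_j| .
\]
Summing over $j$ gives $|E'\setminus E|\le N\|F_E-F_{E'}\|_\infty$, and by symmetry the same holds for $|E\setminus E'|$.
\end{proof}

This completes the proof of the theorem. Although we did not need a packing, we obtain one.

\begin{corollary}
There are at least $(6/5)^{\lfloor n/2\rfloor^2}$ profiles in $\mathcal F_n$ at pairwise $\ell_\infty$-distance greater than $0.1$.
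\end{corollary}

\begin{proof}
Repeatedly pick a remaining graph $E$ and discard every $E'$ with $\|F_E-F_{E'}\|_\infty\le0.1$. By Lemma~\ref{lem:rigid} and \eqref{eq:ball}, each round discards at most $(5/3)^N$ of the $2^N$ graphs.
\end{proof}

\section{A Volume Lower Bound for Sketching $\mathcal F_{n,k}$}\label{sec:tight}

We now prove the stronger bound quoted in \citet[Theorem 4]{cgkptt26}.

\begin{theorem}\label{thm:tight}
If $3\le k\le n/2$ and $1/\sqrt n\le\epsilon\le0.05$, then every $\epsilon$-additive sketch for $\mathcal F_{n,k}$ uses $\Omega(nk\log(n/k)/\epsilon^2)$ bits. In particular, taking $k=\lfloor n/2\rfloor$, every $\epsilon$-additive sketch for $\mathcal F_n$ uses $\Omega(n^2/\epsilon^2)$ bits.
\end{theorem}

Sampling matches this bound \citep[Lemma 9]{lmtu16}. The quoted statement allows every $\epsilon<1$, but it must be read with a smaller upper limit, since the constant answer $1/2$ has error at most $1/2$. We use the limit from Theorem~\ref{thm:main}.

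It is convenient to speak of events. Given at most $n/2$ events in a probability space, extend the list to $n$ events by adding copies of the sure event, and let $D$ be the distribution of the set of indices of the events that fail. Then $1-F_D(S)$ is the probability that all events indexed by $S$ hold. Since at least $k$ of the events are sure, a sketch for $\mathcal F_{n,k}$ estimates the probability of every conjunction of \emph{at most} $k$ of the original events.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The hypotheses imply $n\ge400$. Put $m=\lfloor n/6\rfloor\ge n/8$. We use two standard objects.

\medskip\noindent\emph{A shattered set.}
Let $g=\lceil k/12\rceil$, so that $g\le k-2$ and $g\le m/2$. Let $\ell=\lfloor\log_2(m/g)\rfloor$ and $p=g\ell$. Since $\ell\ge\max\{1,\log_2(n/k)-4\}$, we have $p=\Omega(k\log(n/k))$. Cut $[p]$ into $g$ blocks of size $\ell$, and let $\mathcal A$ consist of the subsets of $[p]$ whose complement lies inside one block. Then $|\mathcal A|\le g2^\ell\le m$, and every $X\subseteq[p]$ is an intersection of at most $g$ members of $\mathcal A$.

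\medskip\noindent\emph{A large determinant.}
Let $t\le m$ be a power of two, to be chosen below. The $t\times t$ Sylvester--Hadamard matrix has orthogonal $\pm1$ rows, the first of which is all ones. Averaging every other row with the first gives a matrix $W\in\{0,1\}^{t\times t}$ with $|\det W|=2^{1-t}t^{t/2}\ge(\sqrt t/2)^t$.

\medskip\noindent\emph{The instances.}
Let $N=mpt$, and view a point $x\in[0,1]^N$ as a list of vectors $x_{j,a}\in[0,1]^t$, for $j\in[m]$ and $a\in[p]$. Draw $(\alpha,\beta)\in[p]\times[t]$ uniformly, and then toss $m$ coins, the $j$th of which shows heads with probability $(x_{j,\alpha})_\beta$. The instance for $x$ consists of the following events, at most $3m\le n/2$ in all:
\[
\alpha\in A\quad(A\in\mathcal A),\qquad W_{h,\beta}=1\quad(h\in[t]),\qquad \text{coin $j$ shows heads}\quad(j\in[m]).
\]
For all $X\subseteq[p]$, $h\in[t]$ and $j\in[m]$, the sketch estimates
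\begin{equation}\label{eq:linear}
\Pr[\alpha\in X,\ W_{h,\beta}=1,\ \text{coin $j$ shows heads}]=\frac1{pt}\sum_{a\in X}(Wx_{j,a})_h ,
\end{equation}
because this is a conjunction of at most $g+2\le k$ of the events.

\medskip\noindent\emph{Points with the same sketch are close.}
Suppose that $x$ and $x'$ have the same sketch, and let $z=x-x'$. Fix $j$ and $h$, and apply \eqref{eq:collision} and \eqref{eq:linear} to $X=\{a:(Wz_{j,a})_h>0\}$ and to its complement. This gives $\sum_a|(Wz_{j,a})_h|\le4\epsilon pt$. Summing over $j$ and $h$,
\begin{equation}\label{eq:l1}
\|\Lambda x-\Lambda x'\|_1\le4\epsilon tN,
\end{equation}
where $\Lambda$ is the block-diagonal $N\times N$ matrix with $mp$ copies of $W$.

\medskip\noindent\emph{Comparing volumes.}
By \eqref{eq:l1}, the parallelepiped $\Lambda[0,1]^N$ is covered by at most $2^\kappa$ $\ell_1$-balls of radius $r=4\epsilon tN$, one for each value of the sketch. The parallelepiped has volume $|\det\Lambda|\ge(\sqrt t/2)^N$. Each ball has volume $(2r)^N/N!\le(8e\epsilon t)^N$, since $N!\ge(N/e)^N$. Hence
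\begin{equation}\label{eq:volume}
2^\kappa\ge\big(16e\,\epsilon\sqrt t\,\big)^{-N}.
\end{equation}

If $\epsilon\le0.01$, let $t$ be the largest power of two not exceeding $(100\epsilon)^{-2}$. Then $t\le n/10^4\le m$, and \eqref{eq:volume} gives $\kappa\ge N$ because $16e<50$. If $0.01<\epsilon\le0.05$, let $t=1$, so that $\Lambda$ is the identity. By \eqref{eq:l1}, points of $\{0,1\}^N$ with the same sketch differ in at most $N/5$ coordinates, and the count \eqref{eq:ball} gives $\kappa\ge N/4$. In both cases $t=\Theta(1/\epsilon^2)$, so $\kappa\ge mpt/4=\Omega(nk\log(n/k)/\epsilon^2)$.
\end{proof}

\subsection{Smaller Errors}

The condition $\epsilon\ge1/\sqrt n$ was needed because each row of $W$ used its own event. A Kronecker power needs fewer events, and gives the bound of \citet[Theorem 16]{lmtu16}, in the present model, without the iterated logarithm.

\begin{theorem}
Fix an integer $c\ge1$. If $c+2\le k\le n/2$ and $n^{-c/2}\le\epsilon\le0.05$, then every $\epsilon$-additive sketch for $\mathcal F_{n,k}$ uses $\Omega_c(nk\log(n/k)/\epsilon^2)$ bits.
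\end{theorem}

\begin{proof}
We may assume $n\ge400$. Follow the previous proof with $g=\lceil k/(12c)\rceil\le k-c-1$, so that $p=\Omega_c(k\log(n/k))$. Let $\gamma=(100c)^c$. If $\epsilon>1/\gamma$, take $t=1$ and count as before.

Otherwise let $s$ be the largest power of two with $s^c\le(\gamma\epsilon)^{-2}$, and put $t=s^c=\Theta_c(1/\epsilon^2)$. Let $V\in\{0,1\}^{s\times s}$ satisfy $|\det V|\ge(\sqrt s/2)^s$, and take $W=V^{\otimes c}$, so that
\[
|\det W|=|\det V|^{cs^{c-1}}\ge\big(\sqrt t/2^c\big)^t .
\]
Write $\beta=(\beta_1,\dots,\beta_c)\in[s]^c$, and replace the second group of events by the events $V_{u,\beta_i}=1$, for $u\in[s]$ and $i\in[c]$. There are $cs\le cn/(100c)^2\le m$ of these, and each condition $W_{h,\beta}=1$ is a conjunction of $c$ of them. Thus \eqref{eq:linear} involves at most $g+c+1\le k$ events, and \eqref{eq:l1} still holds. Comparing volumes gives $2^\kappa\ge(2^{c+3}e\,\epsilon\sqrt t\,)^{-N}\ge(2^{c+3}e/\gamma)^{-N}\ge2^N$.
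\end{proof}

\section{Applications: Vertex Neighborhoods, Coverage Functions and RUMs}\label{sec:apps}

The proof of Theorem~\ref{thm:main} uses only the profiles $F_E$, so it applies to any class of objects that realizes them. The realizations below are the reductions of \citet{cgkptt26}, applied directly to these profiles. With $m=\lfloor n/2\rfloor$, each gives a lower bound of $m^2/4$ bits.

\paragraph{Vertex neighborhoods.}
Form a bipartite graph between $[n]$ and a new copy of $L$, joining each $i\in L$ to its own copy and each $j\in R$ to the copy of $E_j$. A set $S\subseteq[n]$ has exactly $mF_E(S)$ neighbors, all outside $S$. The bound holds for additive error $0.05m$, and hence for relative error $0.05$.

\paragraph{Coverage functions.}
On the universe $L$, assign the set $\{i\}$ to $i\in L$, the set $E_j$ to $j\in R$, and the empty set to the remaining index if $n$ is odd. The fraction of $L$ covered by the sets indexed by $S$ is $F_E(S)$. The bound holds for additive or relative error $0.05$.

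\paragraph{Random utility models (RUMs).}
Add an item $*$, draw $T$ from the distribution defining $F_E$, and rank $T$ first, then $*$, then the other items. The item $*$ is ranked highest in $S\cup\{*\}$ with probability $1-F_E(S)$. The bound holds for estimating the winning probabilities of this one item within $0.05$.

\medskip
For the versions that depend on $k$ and $\epsilon$, Theorem~\ref{thm:tight} can replace the quoted bound in the reductions of \citet{cgkptt26}. It is applied with error $2\epsilon$ for the first two problems, and with parameters $(n-1,k-1)$ for the third.

\section{Conclusions and Future Work}

Both lower bounds come from the fact that the instances sharing a sketch lie in a small $\ell_1$-ball. Counting the binary points of that ball gives $\Omega(n^2)$, and measuring its volume gives the tight dependence on $k$ and $\epsilon$. We have not tried to maximize the admissible error. Does $\mathcal F_n$ require $\Omega(n^2)$ bits for every fixed $\epsilon<1/2$?

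\end{document}
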